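# On the Cost of Reuse in Hierarchical Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Markov decision process (MDP) is built from copies of a few subMDPs, an agent can pool its experience across the copies. Wen et al. [2020] showed that posterior sampling then has Bayesian regret $\tilde O(H^{3/2}M\sqrt{KAT})$, for $K$ classes of subMDPs of size $M$, $A$ actions, horizon $H$ and $T$ episodes. In this paper, we determine the optimal rate. With $L$ subMDPs in total, under explicit conditions on the horizon and after polynomially many episodes, the minimax Bayesian regret is
$$\Theta\Big(H\sqrt{KMAT\,\min\{M,\log(eL/K)\}}\Big),$$
with no hidden logarithms. Unmodified posterior sampling meets this bound under every prior. We also show that exit states limit the cost of reuse: with at most $E$ exits per subMDP, the minimum in the upper bound can be replaced by $E\log H$, however many copies there are. A lower bound based on random codes shows that the dependence on $E$ is necessary.

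## 1 Introduction

Hierarchical reinforcement learning (HRL) rests on the idea that a sub-problem met many times should be learned only once. Wen et al. [2020] made this precise. They partition an MDP into subMDPs, group these into equivalence classes, and prove a regret bound for posterior sampling in which $M\sqrt K$ takes the place of the number of states.

Their bound leaves open whether reuse is free. Such an MDP has at most $KMA$ distinct state-action pairs, and a flat MDP with that many pairs can be learned with regret $\tilde O(H\sqrt{KMAT})$ [Azar et al., 2017]. The hierarchical bound is larger by $\sqrt{HM}$. Recent optimal bounds for flat MDPs [Goo and Hong, 2026, Zamir et al., 2026] do not settle the question. In a flat MDP, each transition distribution is paired with one optimal value function. A shared distribution can be paired with a different one in every copy.

**Contributions:** First, we define a *reuse dimension* for each class, which is small if the class has few copies or few exits. Second, we bound the regret of posterior sampling in terms of this dimension, for any prior and any planner. Relative to Wen et al. [2020], the leading term saves a factor between about $\sqrt H$ and $\sqrt{HM}$, as well as the logarithm of $T$. No almost-sure bound on episode length is needed. Finally, we prove a lower bound for all algorithms, which shows that reuse has a statistical cost and that posterior sampling pays only this cost, up to a constant.

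## 2 Problem formulation

An MDP $\mathcal M=\langle\mathcal S,\mathcal A,P,r,s_e,s_0\rangle$ has finitely many states, $A=|\mathcal A|$ actions, a transition model $P$, and random rewards in $[0,1]$ with means $\bar r$. Each episode runs from $s_0$ to the terminal state $s_e$. We assume that, from every state and under every policy $\pi:\mathcal S\to\mathcal A$, the expected number of steps to termination is at most $H$, where $H\ge3$. Wen et al. [2020] use this assumption in their proof, along with an almost-sure bound $\tau_{\max}$ that we do not need. The values $V^\pi$ and $V^*$ lie in $[0,H]$.

The MDP is drawn from a known prior. An algorithm that uses policy $\pi^t$ in episode $t$ has
$$\mathrm{BayesRegret}(\texttt{alg},T)=\sum_{t=1}^T\mathbb E\big[V^*(s_0)-V^{\pi^t}(s_0)\big].$$
The symbols $O,\Omega,\Theta$ and $\lesssim$ hide only universal constants. In our own bounds, $\tilde O$ also hides logarithms of $H,M,K,A,T$, but never of $L$ or $|\mathcal S|$.

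## 3 Defining layouts and the cost of reuse

We first name the structure that the agent of Wen et al. [2020] knows in advance.

**Definition 1 (Layout)** *A layout consists of:*

- *a partition $\{\mathcal S_i\}_{i=1}^L$ of the non-terminal states into subMDPs, with nonempty exit sets $\mathcal E_i\subseteq\mathcal S\setminus\mathcal S_i$;*
- *a grouping of the subMDPs into $K$ classes, where class $k$ has $L_k$ copies and a template with $m_k$ internal states and $E_k$ exits, and $m_k+E_k\le M$;*
- *for each subMDP, a bijection from its template to $\mathcal S_i\cup\mathcal E_i$ that maps the internal states onto $\mathcal S_i$.*

*A **row** $x$ is a class together with an internal template state and an action. An MDP **conforms** to the layout if transitions from each $\mathcal S_i$ stay in $\mathcal S_i\cup\mathcal E_i$, and the law of the reward and successor, read on the template, depends only on the row.*

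There are $N=A\sum_km_k\le KMA$ rows. All priors below are supported on MDPs that conform to a fixed layout. They may correlate the rows arbitrarily.

**Definition 2 (Reuse dimension)** *The reuse dimensions of class $k$ and of the layout are*
$$d_k=\min\big\{1+\log L_k,\;\;1+(E_k-1)\log H,\;\;M+\log\log H\big\},\qquad D=A\sum_{k=1}^Km_kd_k .$$

The three terms are three ways to count the optimal value functions that can appear on a template. There is one per copy. Each is determined by its values at the exits, which Wen et al. [2020] call an exit profile. Each is also a vector with at most $M$ entries.

As an example, consider a warehouse made of a few types of aisle. An aisle may contain many states, but it has two ends. Hence $d_k\le1+\log H$, regardless of the size and number of the aisles.

## 4 Statistically Optimal Learning with Hierarchical Structure

### 4.1 Posterior Sampling

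We study the algorithm of Wen et al. [2020] without modification. It is posterior sampling [Strens, 2000, Osband et al., 2013] with a conforming prior. The planner `plan` is any measurable map from MDPs to policies.

---

**Algorithm 1:** PSHRL

**for** $t=1,\dots,T$ **do**
 draw $\mathcal M^t$ from the current posterior;
 follow $\pi^t=\texttt{plan}(\mathcal M^t)$ for one episode;
 update the posterior by Bayes' rule;
**end**

---

### 4.2 Regret Bound

Let $\varepsilon=\mathbb E[V^*(s_0)-V^{\texttt{plan}(\mathcal M)}(s_0)]$ be the expected planning error.

**Theorem 1 (Regret Bound)** *Let $\ell=\log(eHMNT)$ and $T_*=HM^2N^2\ell^3$. For every layout, prior, planner and $T\ge1$,*
$$\mathrm{BayesRegret}(\texttt{PSHRL},T)\le\underbrace{\varepsilon T+O\big(\ell\sqrt{HMN\varepsilon T}\big)}_{\text{planning}}+\underbrace{O\Big(H\sqrt{D\,(T+\ell\min\{T,T_*\})}+HMN\ell^4\Big)}_{\text{learning}}.$$
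*In particular, with exact planning and $T\ge HM^2N^2\ell^8$, the Bayesian regret is $O(H\sqrt{DT})$.*

To compare with Wen et al. [2020], note that $\varepsilon\le H$, that $D\le MN\ell$, and that regret never exceeds $HT$. Since $\min\{HT,HMN\ell^4\}\le H\ell^2\sqrt{MNT}$, Theorem 1 gives
$$\mathrm{BayesRegret}(\texttt{PSHRL},T)\le\varepsilon T+\tilde O\big(HM\sqrt{KAT}\big)$$
for every $T$ and every planner. This keeps their planning term and divides their learning term by $\sqrt H$, up to logarithms.

The gain is larger when there are few exits or subexponentially many copies. If every $E_k\le E$, concavity of the logarithm gives
$$D\le KMA\,\min\{\log(eL/K),\;E\log H,\;M+\log\log H\}.\tag{1}$$
With a bounded number of exits per subMDP, the leading term is thus $O(H\sqrt{KMAT\log H})$. Wen et al. [2020] showed that few exits make planning cheaper, and (1) shows that they also make learning cheaper. An inexact planner does not undo this gain, since $\ell\sqrt{HMN\varepsilon T}\le\gamma\varepsilon T+HMN\ell^2/\gamma$ for every $\gamma>0$.

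The proof, in Appendix A, starts from a decomposition of the Bellman error due to Goo and Hong [2026]. Sharing creates two further difficulties. A row must be accurate for the value functions of all its copies at once, which we handle with a maximal inequality and chaining over exit profiles. The variance at a row also changes between copies, so the usual summation over visits loses a logarithm. We avoid this loss by showing that visit counts keep pace with a martingale of posterior occupancies.

## 5 Limits of Learning with Hierarchical Structure

### 5.1 Regret Lower Bound

The dependence on copies and exits in (1) might appear to come from a loose union bound. The next result shows that no algorithm avoids it.

**Theorem 2 (Lower Bound)** *Let $K,M\ge4$, $A\ge2$, $L\ge K$ and $2\le E\le M$ be integers, and set $d=\min\{E,\log(eL/K)\}$. Suppose $H\ge4(\log_2(KM)+d)$ and $T\ge KMAd$. There is a layout with at most $K$ classes and $L$ subMDPs, each with at most $M$ states and $E$ exits, and a prior, such that every algorithm satisfies*
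$$\mathrm{BayesRegret}(\texttt{alg},T)=\Omega\big(H\sqrt{KMA\,d\,T}\big).$$
*If $L\ge H$, the MDPs can be chosen so that every episode surely has length at most $H$.*

In the construction, the exit profiles of the copies form a random code. One action has an exit distribution aligned with a codeword, and all others are far from every codeword. Yet the two kinds of action look alike until they have been sampled about $d$ times more often than an ordinary bandit would require. Appendix B gives the proof.

### 5.2 Minimax Regret

**Corollary 1** *Let $K,M\ge4$, $A\ge2$, $L\ge K$ and $d=\min\{M,\log(eL/K)\}$. Suppose $H\ge4(\log_2(KM)+d)$, $M\ge\log\log H$, and $T\ge HK^2M^4A^2\log^8(eHKM^2AT)$. Over layouts with at most $K$ classes and at most $L$ subMDPs of size at most $M$,*
$$\sup_{\text{layout, prior}}\;\inf_{\texttt{alg}}\;\mathrm{BayesRegret}(\texttt{alg},T)=\Theta\big(H\sqrt{KMA\,d\,T}\big),$$
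*and PSHRL with exact planning attains this rate.*

**Proof:** The upper bound follows from Theorem 1 and (1), since $K\log(eL/K)$ increases in both arguments for $K\le L$. The lower bound is Theorem 2 with $E=M$. **q.e.d.**

Each doubling of the number of copies therefore adds a constant to the effective dimension of a row, until that dimension reaches $M$. With no limit on $L$, the rate is $\Theta(HM\sqrt{KAT})$.

## 6 Summary of Results

| result | algorithm | Bayesian regret |
|---|---|---|
| Wen et al. [2020] | PSHRL | $\tilde O(H^{3/2}M\sqrt{KAT})$ |
| Theorem 1, all $T$ | PSHRL | $\tilde O(HM\sqrt{KAT})$ |
| Theorem 1, large $T$ | PSHRL | $O\big(H\sqrt{KMAT\min\{\log(eL/K),E\log H,M+\log\log H\}}\big)$ |
| Theorem 2 | any | $\Omega\big(H\sqrt{KMAT\min\{\log(eL/K),E\}}\big)$ |

Table 1: Bounds under exact planning, for $L$ subMDPs in $K$ classes, each with at most $M$ states and $E$ exits.

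The threshold for large $T$ in Table 1 is polynomial in $H,K,M,A$. It does not depend on the prior, on $L$, or on $|\mathcal S|$.

## 7 Related work

The model, the algorithm and the separation of planning error from learning error are due to Wen et al. [2020]. Asadi et al. [2019] pool data across equivalent state-action pairs in an optimistic algorithm for average reward. Jonsson et al. [2026] study best policy identification when both levels of a hierarchy are learned.

For flat MDPs, the bound of Osband et al. [2013] was sharpened under restrictions on the prior by Osband and Van Roy [2017] and Moradipari et al. [2023]. The analysis closest to ours is that of Goo and Hong [2026], who prove $\tilde O(\sqrt{H^3|\mathcal S|AT})$ for time-inhomogeneous MDPs with arbitrary priors and exact planning. We use both their empirical reference and their variance bound for the difference of two value functions. Their tabular bound counts every state separately. Zamir et al. [2026] remove all logarithms from the leading term in the flat setting, using a variant of UCBVI.

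Several other tools have earlier sources. Controlling the expected overshoot of a confidence bound goes back to Audibert and Bubeck [2009], and to Bubeck and Liu [2013] for Thompson sampling. Trading a variance term against a $1/n$ term is central to Lee and Oh [2025]. Stopping an episode's analysis when a count doubles follows Zhang et al. [2021]. Lemma 2 is a Bellman form of the Hellinger change of measure used by Foster et al. [2021]. Lemma 3 extends the inverse-propensity argument of Qin and Russo [2022] from arms to occupancies. The lower bound combines soft covering [Wyner, 1975] with the usual embedding of a bandit in a tree [Domingues et al., 2021].

## 8 Concluding Remarks

We have identified the statistical cost of reusing subMDPs and shown that posterior sampling is minimax optimal up to a constant in the regime of Corollary 1. Some gaps remain. When the number of exits is fixed as an extra parameter, our bounds can differ by $\sqrt{\log H}$. We do not know whether the term $\log\log H$ is needed, and we do not claim that the threshold on $T$ is sharp. The upper bound is Bayesian and assumes a known layout.

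# Appendices

## A Proof for Theorem 1

Set $\Lambda=MN\ell^2$ and $\delta=e^{-2\ell}\le T^{-2}$. The universal constant $c$ may change between occurrences. The *span* of a function is its supremum minus its infimum.

Let $\mathcal F_t$ be the history before episode $t$. Given $\mathcal F_t$, the MDPs $\mathcal M$ and $\mathcal M^t$ are i.i.d. We write $\mathbb E_t$ for expectation given $(\mathcal F_t,\mathcal M,\mathcal M^t)$.

Given $\mathcal M$, equip each row with an independent i.i.d. sequence of reward-successor pairs, whose $n$-th entry is revealed at the row's $n$-th use. Let $\hat r_{x,n}$ and $\hat p_{x,n}$ be the empirical mean reward and successor distribution of the first $n$ entries. Let $n_t(x)$ count the uses of $x$ before episode $t$.

When an episode $t$ and a pair $z=(s,a)$ with row $x$ are understood, we write $n=n_t(x)$, $\hat p=\hat p_{x,n}$ and $\hat r=\hat r_{x,n}$. The row's parameters are $p,\bar r$ in $\mathcal M$ and $p^t,\bar r^t$ in $\mathcal M^t$. In expressions such as $pV$ and $\mathrm{Var}_pV$, the function $V$ is read on the template through the subMDP containing $s$.

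### A.1 Plausible models and regular steps

Call a conforming MDP with parameters $p',\bar r'$ *plausible at $t$* if every row with $n\ge1$ satisfies
$$\|\sqrt{p'}-\sqrt{\hat p}\|_2^2+(\bar r'-\hat r)^2\le c_0M\ell/n.$$
The first term is at most $\mathrm{KL}(\hat p\|p')$. For a fixed sample size $n$, the method of types gives $\mathbb P(\mathrm{KL}(\hat p_{x,n}\|p)>y)\le(n+1)^Me^{-ny}$, and Hoeffding's inequality controls the reward. By Markov's inequality, the $T$ episodes contain more than $HT/\delta$ steps with probability at most $\delta$.

A union bound over rows and $n\le HT/\delta$ now shows that, for a large universal $c_0$, $\mathcal M$ is implausible at $t$ with probability at most $2\delta$. The same holds for $\mathcal M^t$. Hence the event $G_t$ that both are plausible has $\mathbb P(G_t^c)\le4\delta$.

Let $f$ have span at most $B$, and let $h=\|\sqrt{q'}-\sqrt q\|_2$ for distributions $q,q'$. Applying the identity $q'-q=2\sqrt q(\sqrt{q'}-\sqrt q)+(\sqrt{q'}-\sqrt q)^2$ to $f-qf$ gives $|(q'-q)f|\le2h\sqrt{\mathrm{Var}_qf}+Bh^2$. Also $|(q'-q)f|\le Bh$, since total variation is at most $h$. Thus on $G_t$, for $q,q'\in\{p,p^t,\hat p\}$ and $\gamma\in(0,1]$,
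$$|(q'-q)f|\le\frac\gamma B\mathrm{Var}_qf+\frac{cBM\ell}{\gamma n},\qquad|(q'-q)f|\le cB\sqrt{\frac{M\ell}n}.\tag{2}$$

Let $\rho$ be the first step of episode $t$ at which either the state is $s_e$, or the row $x$ about to be used has already been used $n_t(x)$ times in this episode. In the second case the episode is *cut*. This affects only the analysis. Steps before $\rho$ are *regular*, and $\sum'$ denotes a sum over them. Every regular step has $n\ge1$. Let $u_t(x)\le n_t(x)$ count the regular uses of $x$, take $0/0=0$, and define
$$\kappa_t=\mathbf 1[\text{cut}]+{\sum}'\frac{M\ell}n,\qquad\psi_t=\mathbb E_t\kappa_t+\mathbf 1[G_t^c].$$
Note that $\kappa_t$ is $\mathcal F_{t+1}$-measurable and that $\kappa_t\le2MN\ell$.

**Lemma 1** *For every row $x$ (omitted from the notation), every $j\ge0$ and every $n_0>0$,*
$$\sum_t\frac{u_t}{n_t}\le2\log(1+n_{T+1}),\qquad\sum_{t:\,2^j\le n_t<2^{j+1}}\frac{u_t}{n_t}\le3,\qquad\sum_{t:\,n_t\le n_0}\frac{u_t}{\sqrt{n_t}}\le4\sqrt{n_0}.\tag{3}$$
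*Moreover, $\mathbb E\sum_t\psi_t\lesssim\Lambda$, and $\sum_t\kappa_t\lesssim\Lambda$ with probability at least $1-\delta$.*

**Proof:** The intervals $[n_t,n_t+u_t]$ have disjoint interiors, and each point $y$ of such an interval satisfies $y\le2n_t$. Integrating $2/y$ or $\sqrt{2/y}$ over them gives (3). A cut episode at least doubles $1+n_t(x)$ for some $x$. Hence $\sum_t\kappa_t\lesssim M\ell\sum_x\log(1+n_{T+1}(x))$. Since $\mathbb E\sum_xn_{T+1}(x)\le HT$, the last claims follow from Jensen's and Markov's inequalities. **q.e.d.**

### A.2 Comparing the sampled and true MDPs

Let $W:\mathcal S\to[-B,B]$ be fixed under $\mathbb E_t$, with $W(s_e)=0$. At a step from state $s$, write $\nabla W=W(s)-pW$. Then
$$W(s_0)=\mathbb E_t\Big[{\sum}'\nabla W+W(s_\rho)\Big],\tag{4}$$
$$\mathbb E_t{\sum}'\mathrm{Var}_pW\le B^2\psi_t+2B\,\mathbb E_t{\sum}'|\nabla W|.\tag{5}$$
Equation (4) is optional stopping. For (5), write $\mathrm{Var}_pW=-\nabla(W^2)+W(s)^2-(pW)^2$ and apply (4) to $W^2$.

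The same calculation applies to a whole episode of any policy in any MDP, with $W$ its own value function. There $\nabla W=\bar r$ and there is no cut term. So, from any state,
$$\mathbb E\sum_{\text{all steps}}(\mathrm{Var}_pW+H)\le3H^2.\tag{6}$$

**Lemma 2** *Let $g\ge0$ be a function of state-action pairs, fixed under $\mathbb E_t$. Let $W(s)$ be its expected total from $s$ under $\pi^t$ in $\mathcal M^t$, and suppose $W\le B$ everywhere. Put $X=\mathbb E_t\sum'g$. On $G_t$,*
$$X\le2W(s_0)+cB\psi_t\qquad\text{and}\qquad W(s_0)\le2X+cB\psi_t.$$

**Proof:** We have $\nabla W=g+(p^t-p)W$. Let $Y=\mathbb E_t\sum'|(p^t-p)W|$. By (2) with $\gamma=1/6$ and (5), $Y\le(X+Y)/3+cB\psi_t$, so $Y\le X/2+cB\psi_t$. By (4), $|W(s_0)-X|\le Y+B\psi_t$. Both claims follow. **q.e.d.**

### A.3 Growth of the visit counts

Fix a power of two $b\le T$, and define
$$I=\{t\le T:b\le t<2b\},\qquad n_0=\frac b{MN\ell},\qquad\lambda=\begin{cases}1&\text{if }b\ge T_*,\\ \ell&\text{otherwise.}\end{cases}$$

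**Lemma 3** *For every row $x$, $\;\mathbb E\sum_{t\in I}\mathbf 1[n_t(x)>n_0]\,u_t(x)/n_t(x)\lesssim\lambda$.*

**Proof:** If $b<T_*$, use (3) and Jensen's inequality. Assume $b\ge T_*$, so that $n_0\ge H\Lambda$.

Let $\mu_x(\mathcal M')$ be the expected number of uses of $x$ in one episode of $\texttt{plan}(\mathcal M')$ in $\mathcal M'$. Then
$$w_t=\mathbb E[\mu_x(\mathcal M)\mid\mathcal F_t]=\mathbb E[\mu_x(\mathcal M^t)\mid\mathcal F_t]$$
is a martingale with values in $[0,H]$. Almost surely, $w_t>0$ implies $w_i>0$ for all $i\le t$. The arithmetic-harmonic mean inequality gives
$$\mathbb E\frac{w_t}{\sum_{i\le t}w_i}\le\frac1{t^2}\sum_{i\le t}\mathbb E\frac{w_t}{w_i}\le\frac1t.\tag{7}$$

Apply Lemma 2 to the indicator of row $x$, with $B=H$. Its conclusions also hold off $G_t$, because $X,W\le H$ and $\psi_t\ge1$ there. With $\nu_t=n_{t+1}(x)-n_t(x)\ge u_t(x)$ and $\bar\psi_t=\mathbb E[\psi_t\mid\mathcal F_t]$, we obtain
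$$\mathbb E[u_t(x)\mid\mathcal F_t]\le2w_t+cH\bar\psi_t,\qquad w_t\le2\mathbb E[\nu_t\mid\mathcal F_t]+cH\bar\psi_t.\tag{8}$$

Suppose $\xi_i\ge0$ is $\mathcal F_{i+1}$-measurable and $\mathbb E[\xi_i^2\mid\mathcal F_i]\le\beta\,\mathbb E[\xi_i\mid\mathcal F_i]$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, the process $\exp\{\beta^{-1}\sum_{i<t}(\frac12\mathbb E[\xi_i\mid\mathcal F_i]-\xi_i)\}$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta$,
$$\sum_{i<t}\mathbb E[\xi_i\mid\mathcal F_i]\le2\sum_{i<t}\xi_i+4\beta\ell\quad\text{for all }t.$$
This applies to $\kappa_i$ with $\beta=2MN\ell$. It also applies to $\nu_i$ with $\beta=2H$: the square $\nu_i^2$ is at most twice the sum, over uses of $x$, of the number of steps from that use onward, and each such number has conditional mean at most $H$.

By Markov's inequality, $\sum_{i\le T}\mathbb P(G_i^c\mid\mathcal F_i)\le1$ with probability at least $1-4T\delta$. Combining these facts with Lemma 1 and the second part of (8), with probability at least $1-7T\delta$,
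$$\sum_{i\le t}w_i\le4n_t(x)+cH\Lambda\lesssim n_t(x)+n_0\quad\text{for all }t\le T.$$
Since $w_t\le n_0$ always, (7) gives $\mathbb E[w_t/(n_t(x)+n_0)]\lesssim1/t+T\delta\lesssim1/t$. The first part of (8) then yields
$$\mathbb E\sum_{t\in I}\frac{u_t(x)}{n_t(x)+n_0}\lesssim\sum_{t\in I}\frac1t+\frac{H\Lambda}{n_0}\lesssim1.$$
Finally, $1/n\le2/(n+n_0)$ when $n>n_0$. **q.e.d.**

### A.4 Concentration across all copies

**Lemma 4** *Let $Y_1,Y_2,\dots$ be i.i.d., and write $S_n(f)=\sum_{i\le n}(f(Y_i)-\mathbb Ef)$.*

*(a) If $f$ has span at most $B$ and variance at most $\sigma^2$, then for $\eta>0$,*
$$\mathbb E\sup_{n\ge1}\frac{(|S_n(f)|-1/\eta)_+}n\le2\eta\sigma^2+2Be^{-1/(\eta B)}.$$

*(b) Let $\mathcal V$ be a finite family of functions of span at most $B$, and let $0<\theta\le1/B$. There are random variables $Q_j\ge0$ with $\mathbb E\sum_{j\ge0}Q_j\le3$ such that, for all $f\in\mathcal V$, $j\ge0$ and $2^j\le n<2^{j+1}$,*
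$$\frac{|S_n(f)|}n\le4\theta\,\mathrm{Var}f+\frac{\log(e|\mathcal V|)+Q_j}{\theta n}.$$

**Proof:** For $0\le\theta\le1/B$, the inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives $\mathbb Ee^{\pm\theta S_1}\le e^{\theta^2\mathrm{Var}f}$.

(a) The supremum is at most $B$. If it exceeds $y>0$, then with $\theta=\min\{1/B,y/\sigma^2\}$ we have $\theta|S_n|-n\theta^2\sigma^2>\theta/\eta$ for some $n$. By Ville's inequality, this has probability at most $2e^{-y/(\eta\sigma^2)}+2e^{-1/(\eta B)}$. Integrate over $y\in[0,B]$.

(b) Put $a=\log(e|\mathcal V|)$. For each $f$, let $\omega_j=2^j\theta^2\mathrm{Var}f$ and
$$Q_j(f)=\max_{n\le2^{j+1}}\big(\theta|S_n(f)|-4\omega_j-a\big)_+.$$
For $u\ge y\ge1$ we have $u-y\le e^{u-y-1}\le4e^{-y}\sinh^2(u/2)$. The process $|\sinh(\theta S_n/2)|$ is a submartingale, so Doob's $L^2$ inequality gives
$$\mathbb EQ_j(f)\le8e^{-a-4\omega_j}\,\mathbb E[\cosh(\theta S_{2^{j+1}})-1]\le8e^{-a}\big(e^{-2\omega_j}-e^{-2\omega_{j+1}}\big).$$
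The right side telescopes in $j$. Thus $Q_j=\sum_fQ_j(f)$ has $\mathbb E\sum_jQ_j\le8/e<3$. The claimed inequality follows because $\omega_j\le n\theta^2\mathrm{Var}f$. **q.e.d.**

From now on, $0<\eta\le1/(4H\ell)$ is deterministic.

**Lemma 5** *For each row $x$ of class $k$, there are random variables $Q_{x,j}\ge0$ with $\mathbb E\sum_jQ_{x,j}\lesssim1$ such that, for every pair $z$ with row $x$, every $j\ge0$ and every $2^j\le n<2^{j+1}$,*
$$|\hat r_{x,n}-\bar r|+|(\hat p_{x,n}-p)V^*|\lesssim\eta(\mathrm{Var}_pV^*+H)+\frac{d_k+Q_{x,j}}{\eta n}.$$

**Proof:** Condition on $\mathcal M$. Lemma 4(b), with a single function and $\theta=\eta$, handles the reward. Let $\mathcal V^*$ be the set of readings of $V^*$ on the copies of class $k$, each shifted to vanish at the first exit. Shifts change neither side of the claim. We give one argument for each term in the definition of $d_k$.

*Copies.* Apply Lemma 4(b) to $\mathcal V^*$, which has at most $L_k$ members, with $\theta=\eta$.

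*Exits.* Let $f,f'\in\mathcal V^*$. From a template state $s$, run the optimal policy of the copy that gives $f$ until an exit is reached. The Bellman equation and inequality give
$$f(s)=\mathbb E[\text{total reward}+f(\text{exit})],\qquad f'(s)\ge\mathbb E[\text{total reward}+f'(\text{exit})].$$
Subtracting, and then exchanging $f$ and $f'$, shows that $\|f-f'\|_\infty\le\max_{\text{exits}}|f-f'|$.

The shifted exit profiles lie in $[-H,H]^{E_k-1}$. For $i\ge0$, divide this cube into $\lceil2^{i+1}H\rceil^{E_k-1}$ equal cubes. Form $\mathcal V_i$ by choosing one member of $\mathcal V^*$ from each occupied cube. Then $\log|\mathcal V_i|\lesssim(i+1)(E_k-1)\log H$, and each $f\in\mathcal V^*$ has some $f_i\in\mathcal V_i$ with $\|f-f_i\|_\infty\le2^{-i}$. Write $f=f_0+\sum_{i\ge1}(f_i-f_{i-1})$.

Apply Lemma 4(b) to $\mathcal V_0$ with $\theta=\eta$, noting that $\mathrm{Var}_pf_0\le2\mathrm{Var}_pf+2$. At level $i\ge1$ there are at most $|\mathcal V_i||\mathcal V_{i-1}|$ increments, each of sup norm at most $3\cdot2^{-i}$. Apply the lemma to them with $\theta=2^i\eta$, which is allowed because $6\eta\le1$. Level $i$ contributes at most a constant times
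$$2^{-i}\Big(\eta+\frac{1+(i+1)(E_k-1)\log H+Q_j^{(i)}}{\eta n}\Big).$$
Sum over $i$, and use $\sum_{i\ge0}2^{-i}Q_j^{(i)}$ as the excess variable.

*Size.* For each power of two $\sigma\in[1,2H]$, consider the norm $\max\{\sqrt{\mathrm{Var}_pf}/\sigma,\ \mathrm{span}(f)/H\}$ on template functions modulo constants. By the volume bound, its unit ball contains a $1/2$-net of size at most $5^M$. The largest absolute value of a linear functional on the ball is at most twice that on the net.

Apply Lemma 4(b), with $\theta=\eta$, to the union of these nets, which has at most $5^M(2+\log_2H)$ members. For $f\in\mathcal V^*$, choose $\sigma$ with $\mathrm{Var}_pf+H\le\sigma^2<4(\mathrm{Var}_pf+H)$. Then $f$ lies in the corresponding ball, and every member of that net has variance at most $\sigma^2$. **q.e.d.**

### A.5 Bounding the regret

Let $U^t$ be the value function of $\pi^t$ in $\mathcal M^t$, and let $\phi=\bar r^t-\bar r+(p^t-p)U^t$ be the Bellman error at a step. Define the finite quantities
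$$R=\mathbb E\sum_{t\in I}\big[V^*(s_0)-V^{\pi^t}(s_0)\big],\qquad Z=\mathbb E\sum_{t\in I}\mathbf 1[G_t]{\sum}'|\phi|.$$
Posterior sampling gives $\mathbb E[V^*(s_0)-U^t(s_0)]=\varepsilon$. Since $\nabla(U^t-V^{\pi^t})=\phi$, equation (4) and Lemma 1 give
$$R\le\varepsilon|I|+Z+cH\Lambda.\tag{9}$$

On $G_t$ we have $|\phi|\lesssim H\sqrt{M\ell/n}$. By (3), steps with $n\le n_0$ therefore contribute at most $cHN\sqrt{M\ell n_0}=cH\sqrt{Nb}$ to $Z$. At the other steps, we follow Goo and Hong [2026] and write
$$\phi=\underbrace{\bar r^t-\hat r+(p^t-\hat p)U^t}_{\phi_1}+\underbrace{\hat r-\bar r+(\hat p-p)V^*}_{\phi_2}+\underbrace{(\hat p-p)(U^t-V^*)}_{\phi_3}.$$
Define $Z_i$ like $Z$, with $|\phi_i|\mathbf 1[n>n_0]$ in place of $|\phi|$.

**The sampled model.** For a conforming $\mathcal M'$ with parameters $p',\bar r'$, let $U'$ be the value of $\texttt{plan}(\mathcal M')$ in $\mathcal M'$. Let $\mu(\mathcal M',z)$ be the expected number of visits to $z$ by that policy in $\mathcal M'$. Set $v(\mathcal M',z)=\mathrm{Var}_{p'}U'+H$ and
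$$g_t(\mathcal M',z)=\min\Big\{\Big(|\bar r'-\hat r+(p'-\hat p)U'|-\frac1{\eta n}\Big)_+,\ \frac{v(\mathcal M',z)}H\Big\},$$
with $g_t=0$ when $n=0$. On $G_t$, inequality (2) with $q=p^t$ and $\gamma=1$ gives $|\phi_1|\le v(\mathcal M^t,z)/H+cHM\ell/n$. Whichever term attains the minimum,
$$|\phi_1|\le g_t(\mathcal M^t,z)+\frac1{\eta n}+\frac{cHM\ell}n.$$
By (6), Lemma 2 applies to $g_t(\mathcal M^t,\cdot)$ with $B=3H$. After applying it, we drop $\mathbf 1[G_t]$ and replace $\mathcal M^t$ by $\mathcal M$, which has the same law given $\mathcal F_t$:
$$\mathbb E\,\mathbf 1[G_t]{\sum}'g_t(\mathcal M^t,z)\le2\,\mathbb E\sum_z\mu(\mathcal M,z)g_t(\mathcal M,z)+cH\,\mathbb E\psi_t.$$

Given $\mathcal M$, the weights $\mu(\mathcal M,z)$ are constants. Apply Lemma 4(a) to the reward plus the successor's value under $\texttt{plan}(\mathcal M)$, with $B=2H$ and $\sigma^2=2v(\mathcal M,z)$. With $y=1/(2\eta H)\ge2\ell$, its last term is $8\eta H^2ye^{-y}\le8\eta H^2e^{-\ell}\le8\eta H$. Hence $\mathbb E[g_t(\mathcal M,z)\mid\mathcal M]\le12\eta\,v(\mathcal M,z)$. Using (6) and Lemmas 1 and 3,
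$$Z_1\lesssim\eta H^2b+\lambda N/\eta+H\Lambda.\tag{10}$$

**The true model.** Since $\nabla V^*\ge0$, (4) and (5) give $\mathbb E_t\sum'(\mathrm{Var}_pV^*+H)\le3H^2+H^2\psi_t$. Now sum Lemma 5 over the steps. Lemma 3 bounds the terms $d_k/n$. By (3), the terms $Q_{x,j}/n$ total at most $3\sum_{x,j}Q_{x,j}$ on every sample path. Since $N\le D$ and $\eta H\le1$,
$$Z_2\lesssim\eta H^2b+\lambda D/\eta+H\Lambda.\tag{11}$$

**The value difference.** Let $\mathrm{gap}(z)=V^*(s)-\bar r-pV^*\ge0$. Its expected total over an episode equals that episode's regret, and $\nabla(U^t-V^*)=\phi-\mathrm{gap}$. Apply (2) with span $2H$, and then (5) with $B=H$. For any deterministic $\gamma\in(0,1]$,
$$Z_3\le\gamma(Z+R)+cH\Lambda/\gamma.\tag{12}$$

**Conclusion.** For $\gamma\le1/4$, substitute (9) into (12), add all contributions, and move $2\gamma Z$ to the left:
$$Z\lesssim H\sqrt{Nb}+\eta H^2b+\frac{\lambda D}\eta+\gamma\varepsilon b+\frac{H\Lambda}\gamma.$$
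Choose $\eta=\min\{H^{-1}\sqrt{\lambda D/b},\,1/(4H\ell)\}$ and $\gamma=\min\{1/4,\sqrt{H\Lambda/(\varepsilon b)}\}$, with $\gamma=1/4$ if $\varepsilon=0$. Since $\lambda\le\ell$ and $D\le MN\ell$, (9) becomes
$$R\le\varepsilon|I|+O\big(H\sqrt{\lambda Db}+\ell\sqrt{HMN\varepsilon b}+HMN\ell^3\big).$$
Sum over the $O(\ell)$ powers of two $b\le T$. The square-root terms form geometric series, and $\lambda=\ell$ only when $b<T_*$. This gives the stated bound. If $T\ge HM^2N^2\ell^8$, then $\ell T_*\le T$ and $HMN\ell^4\le H\sqrt T$, which gives the last claim. **q.e.d.**

## B Proof for Theorem 2

### B.1 A code that is hard to detect

Let $q\ge1$ be an integer and $\alpha\in(0,1/2]$. For $\theta\in\{\pm1\}^q$, define a distribution on $\{1,\dots,q\}\times\{\pm1\}$ by
$$p_\theta(i,y)=\frac{1+\alpha y\theta_i}{2q}.$$
For a distribution $\nu$ on $\{\pm1\}^q$, let $P_\nu=\int p_\theta^{\otimes n}\,d\nu(\theta)$.

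**Lemma 6** *Suppose that $q=1$ or $q\ge100$, and that $n\alpha^2\le q/100$. There is a list $\mathcal C$ of $J\le e^{q/16}$ vectors in $\{\pm1\}^q$, and a distribution $\nu_0$ on*
$$\{\theta:\langle\theta,v\rangle\le q/2\text{ for all }v\in\mathcal C\},$$
*such that the uniform distribution $\nu_1$ on $\mathcal C$ satisfies $\mathrm{TV}(P_{\nu_0},P_{\nu_1})\le1/8$.*

**Proof:** The density of $p_\theta^{\otimes n}$ with respect to the uniform distribution has second moment $(1+\alpha^2)^n\le e^{q/100}$.

For $q=1$, take $\mathcal C=\{1\}$ and let $\nu_0$ be the point mass at $-1$. Comparing both laws with the uniform one, Cauchy–Schwarz gives $\mathrm{TV}\le\sqrt{e^{1/100}-1}<1/8$.

For $q\ge100$, draw $J=\lfloor e^{q/16}\rfloor$ codewords independently from the uniform distribution $\bar\nu$ on the cube. The density of $P_{\nu_1}$ is an average of $J$ independent densities, whose mean is the density of $P_{\bar\nu}$. By Cauchy–Schwarz,
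$$\mathbb E\,\mathrm{TV}(P_{\nu_1},P_{\bar\nu})\le\tfrac12\sqrt{e^{q/100}/J}\le e^{-q/40}.$$
Fix a list that meets this bound. By Hoeffding's inequality, a uniform $\theta$ has $\langle\theta,v\rangle>q/2$ for some $v\in\mathcal C$ with probability at most $Je^{-q/8}\le e^{-q/16}$. Let $\nu_0$ be $\bar\nu$ conditioned on the complement of this event. Then $\mathrm{TV}(P_{\nu_0},P_{\nu_1})\le e^{-q/40}+e^{-q/16}<1/8$. **q.e.d.**

### B.2 The layout

Let $q=\lfloor d/4\rfloor$ if $d\ge400$, and $q=1$ otherwise. Then $d/400\le q\le d$ and $2q\le\min\{E,M/2\}$. Set
$$K'=\lfloor K/4\rfloor,\quad m=\lfloor M/4\rfloor,\quad N'=K'mA,\quad\bar H=\lfloor H/2\rfloor,\quad n=\Big\lfloor\frac{3T}{2N'}\Big\rfloor,\quad\alpha=\sqrt{\frac{qN'}{150\,T}}.$$
We have $N'\ge\max\{2,KMA/64\}$, $\alpha\le1/2$ and $n\alpha^2\le q/100$. Take $\mathcal C,\nu_0,\nu_1$ from Lemma 6. Either $J=1$ or $J\le e^{d/64}\le e^{d-1}$, so $J\le L/K$. The layout has three parts.

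1. **Payoff.** One subMDP contains states $\mathrm{win}_i$ and $\mathrm{lose}_i$ for $i\le q$. A losing state terminates with no reward. A winning state pays 1 per step, terminates with probability $1/\bar H$, and otherwise stays in place. Its value is $\bar H$.

2. **Bandit classes.** Each of $K'$ classes has as its template a balanced binary tree with $m$ leaves, and $2q$ exits labelled $(i,y)$. An *arm* is a class, a leaf and an action. An arm with parameter $\theta$ exits according to $p_\theta$. Each class has one copy for each $v\in\mathcal C$. In that copy, exit $(i,y)$ is $\mathrm{win}_i$ if $y=v_i$, and $\mathrm{lose}_i$ otherwise.

3. **Selection.** A balanced binary tree leads from $s_0$ to the roots of the $K'J$ bandit copies. Each of its $K'J-1$ branching states is a subMDP with two exits, and together they form one class. If $K'J=1$, then $s_0$ is the root of the only copy.

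Moves down all trees are deterministic and chosen by the agent, with surplus actions duplicating a move. All other rewards are zero.

There are at most $K'+2\le K$ classes and $2K'J\le L/2$ subMDPs. Each has at most $M$ states and $E$ exits. A payoff state is reached within $\log_2(KM)+d\le H/4$ steps, so the horizon assumption holds.

If $L\ge H$, the winning states can instead lead, without reward, into a common chain of $\bar H$ one-state subMDPs that each pay 1. This adds one class and at most $L/2$ subMDPs. All size limits still hold, the values of the payoff states are unchanged, and every episode has length at most $H$.

### B.3 The regret

Under the prior, one of the $N'$ arms is chosen uniformly to be special, and its parameter is drawn from $\nu_1$. The other parameters are drawn independently from $\nu_0$.

Each episode pulls exactly one arm, and only the resulting exit carries information. The law of that exit on the template does not depend on the copy. Pulling an arm with parameter $\theta$ in copy $v$ has value
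$$\bar H\Big(\frac12+\frac{\alpha\langle\theta,v\rangle}{2q}\Big).$$
The special arm, in the copy of its own codeword, has value $\bar H(1/2+\alpha/2)$. Every other arm has value at most $\bar H(1/2+\alpha/4)$ in every copy.

Fix an algorithm, and let $T_j$ be the number of pulls of arm $j$. Let $\mathbb P_j$ be the law of the interaction when $j$ is special, and $\mathbb P_0$ the law when all parameters are drawn from $\nu_0$. Since $\sum_jT_j=T$, Markov's inequality gives
$$\frac1{N'}\sum_j\mathbb P_0(T_j>n)\le\frac T{N'(n+1)}\le\frac23.$$

Whether the algorithm ever requests an $(n+1)$-th sample of arm $j$ is determined by the first $n$ samples of that arm, the sample sequences of the other arms, and randomness independent of all arms. These are independent, and only the first has a different law under $\mathbb P_j$ than under $\mathbb P_0$. Lemma 6 therefore gives
$$\frac1{N'}\sum_j\mathbb P_j(T_j\le n)\ge\frac13-\frac18>\frac15.$$
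Since $n\le3T/4$, on the event $T_j\le n$ at least $T/4$ episodes pull another arm. Each of them loses at least $\bar H\alpha/4$. Hence
$$\mathrm{BayesRegret}(\texttt{alg},T)\ge\frac{\bar H\alpha T}{80}=\frac{\bar H}{80}\sqrt{\frac{qN'T}{150}}=\Omega\big(H\sqrt{KMA\,d\,T}\big).$$
**q.e.d.**
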